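# A Short Proof of the Coverage Guarantee for Byzantine-Robust Federated Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated conformal prediction calibrates prediction sets from summaries that clients send to a server, so a few dishonest clients can ruin its coverage. Kang, Lin, Sun, Xiao and Li (2024) introduced the filter Rob-FCP for this setting and stated two-sided coverage bounds for it. We give a one-page proof of a coverage guarantee under their hypotheses. The proof replaces every retained client by its nearest benign client, which turns the pooled histogram into a benign mixture at a controlled cost. It needs no case analysis of the filter, no separate treatment of homogeneous clients, and no earlier conformal theorem. The published bounds follow, with their exact constants, under three side conditions. We also show that the published statement is false if any one of these conditions is dropped.

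## 1 Introduction

Conformal prediction turns a trained classifier into a set-valued predictor that contains the true label with a chosen probability (Vovk et al., 2005). When the calibration data belong to several institutions, such as hospitals, a server can compute the threshold from local summaries (Lu et al., 2023). A client that falsifies its summary can then move the threshold for everyone.

Rob-FCP (Kang et al., 2024) defends against such Byzantine clients by discarding the score histograms that lie far from their neighbors. The main result of that paper, its Theorem 1, bounds the resulting coverage from both sides. The published proof first treats identically distributed clients and then repeats the argument for heterogeneous ones. Each pass splits into cases according to the outcome of the filter. Each also relies on a normal approximation and on the coverage theorem of Lu et al.

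In this paper, we use one observation in place of these steps: *whichever clients the filter retains, their pooled histogram is close to a mixture of benign distributions.* Coverage is bracketed by partial sums of a histogram, so the guarantee follows directly.

The published theorem cannot be proved exactly as printed, because it has counterexamples. We therefore prove a corrected bound with no additional hypothesis and deduce the printed inequalities from it under explicit conditions.

**Technical Contributions:**

- We prove a two-sided coverage bound for Rob-FCP in one pass, for every $\ell_p$ distance and every mixture of benign distributions (Theorem 1). The only concentration result used is Hoeffding's inequality.
- We recover the published inequalities with their exact constants (Corollary 2). For equal sample sizes, Theorem 1 also divides their Byzantine coefficient by the number of benign clients.
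- We show that none of the three conditions in Corollary 2 can be dropped (Proposition 3).

## 2 Preliminaries

### 2.1 Federated conformal prediction

Fix a nonconformity score $S(x,y)$ and a level $\alpha\in(0,1)$. A threshold $\hat q$ defines the prediction set $\hat C_\alpha(x)=\{y:S(x,y)\le\hat q\}$. Its coverage is
$$\mathrm{Cov}=\mathbb P\big[Y_{\rm t}\in\hat C_\alpha(X_{\rm t})\big],$$
where the probability is over a fresh test point and $\hat q$ is held fixed.

When $K$ clients hold $N$ scores in total, the server aims for a threshold of rank $(1-\alpha)(N+K)$. The *sketching error* is at most $\epsilon\ge0$ if the rank of $\hat q$ lies between $(1-\alpha-\epsilon)(N+K)$ and $(1-\alpha+\epsilon)(N+K)$.

### 2.2 Elementary inequalities

Write $[n]=\{1,\dots,n\}$, and let $\Delta^H$ be the set of probability vectors in $\mathbb R^H$. The partial sums $F_j(\mathbf x)=\sum_{h\le j}\mathbf x_h$ satisfy the total variation bound
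$$|F_j(\mathbf x)-F_j(\mathbf y)|\le\tfrac12\|\mathbf x-\mathbf y\|_1\qquad(\mathbf x,\mathbf y\in\Delta^H).\tag{1}$$

Hoeffding's inequality (Hoeffding, 1963) states that $\mathbb P[|B/n-\theta|>s]\le2e^{-2ns^2}$ for $B\sim\mathrm{Binomial}(n,\theta)$ and $s>0$.

Finally, let $G$ be standard normal with distribution function $\Phi$. For $z\ge1$,
$$1-\Phi(z)=\tfrac12e^{-z^2/2}\,\mathbb E e^{-z|G|}\ \ge\ e^{-z^2/2-0.8z-0.7}\ \ge\ e^{-2z^2}.\tag{2}$$
The equality comes from shifting the tail integral by $z$. The next step is Jensen's inequality, with $\mathbb E|G|=\sqrt{2/\pi}<0.8$ and $\ln2<0.7$.

## 3 Rob-FCP and coverage guarantees

### 3.1 Threat model

We use the model of Kang et al. (2024). There are $K=K_b+K_m$ clients. Those in $[K_b]$ are benign, and the remaining $K_m<K_b$ are malicious. The server knows every sample size $n_k\ge1$.

The range of the score is divided into $H$ consecutive intervals, called bins. Client $k$ reports a histogram $\mathbf v^{(k)}\in\Delta^H$.

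- For a benign client, $n_k\mathbf v^{(k)}$ is multinomial with $n_k$ trials and probabilities $\bar{\mathbf v}^{(k)}$. These are the bin probabilities of the score under its data distribution $\mathcal P^{(k)}$.
- Malicious reports are arbitrary and may depend on the benign ones.

Nothing is assumed about the data of malicious clients, so the test point is drawn from a benign mixture $\sum_k\lambda_k\mathcal P^{(k)}$, where $\lambda\in\Delta^K$ is supported on $[K_b]$. The published proof takes $\lambda_k\propto n_k$. We allow any $\lambda$.

The parameters of the published theorem are
$$\tau=\frac{K_m}{K_b},\qquad n_b=\min_{k\le K_b}n_k,\qquad N_m=\sum_{k>K_b}n_k,\qquad\sigma=\max_{k,l\le K_b}\|\bar{\mathbf v}^{(k)}-\bar{\mathbf v}^{(l)}\|_1 .$$

### 3.2 Rob-FCP algorithm

**Filtering.** Fix $p\ge1$. The maliciousness score $M(k)$ is the average $\ell_p$ distance from $\mathbf v^{(k)}$ to the $K_b-1$ nearest other reports. This definition presupposes $K_b\ge2$. The server retains a set $\mathcal B$ of $K_b$ clients with the smallest scores, breaking ties arbitrarily.

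**Calibration.** Let $N=\sum_{k\in\mathcal B}n_k$. Put $w_k=n_k/N$ for $k\in\mathcal B$ and $w_k=0$ otherwise. The server chooses $\hat q$ from the pooled histogram $\hat{\mathbf v}=\sum_kw_k\mathbf v^{(k)}$.

Let $j_-$ be the number of bins contained in $(-\infty,\hat q]$, and let $j_+$ be the number of bins that meet it. Put $R_j=NF_j(\hat{\mathbf v})$. The histograms reveal only that the rank of $\hat q$ lies between $R_{j_-}$ and $R_{j_+}$. A sketching error of at most $\epsilon$ therefore means
$$(1-\alpha-\epsilon)(N+K_b)\le R_{j_-}\le R_{j_+}\le(1-\alpha+\epsilon)(N+K_b).\tag{3}$$
We say that the server *rounds up* if, in addition, $R_{j_-}\ge(1-\alpha)(N+K_b)$. This is the usual convention for conformal quantiles.

### 3.3 Coverage guarantee of Rob-FCP

For $\beta\in(0,1)$, put
$$z=\Phi^{-1}\Big(1-\frac{\beta}{2HK_b}\Big),\qquad r=\frac{Hz}{2\sqrt{n_b}},\qquad\kappa=\frac{N_m}{n_b(1-\tau)},\qquad P_{\rm byz}=r(1+2\kappa).$$
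Theorem 1 of Kang et al. asserts that, with probability $1-\beta$,
$$\mathrm{Cov}\ge1-\alpha-P_{\rm byz}-\kappa\sigma-\frac{\epsilon n_b+1}{n_b+K_b},\tag{4}$$
$$\mathrm{Cov}\le1-\alpha+P_{\rm byz}+\kappa\sigma+\frac{\epsilon n_b+(\epsilon+1)K_b}{n_b+K_b}.\tag{5}$$

Our bound involves three further quantities:
$$c=H^{1-1/p},\qquad L=K_b-K_m+\frac{N_m}{n_b}\ge1,\qquad\delta=\tfrac12\|w-\lambda\|_1\le1.$$

**Theorem 1 (Coverage of Rob-FCP).** *With probability at least $1-\beta$ over the benign reports, the following holds for all malicious reports, all test weights $\lambda$, and all $\hat q$ and $\epsilon$ that satisfy (3):*
$$1-\alpha-\epsilon-\Gamma\ \le\ \mathrm{Cov}\ \le\ 1-\alpha+\epsilon+\frac{K_b}{n_b+K_b}+\Gamma,$$
*where*
$$\Gamma=r\Big(1+\frac{2\kappa}{L}\Big)+\frac\sigma2\Big(\delta+\frac{c\kappa}{L}\Big).$$
*If the server rounds up, the term $\epsilon$ can be deleted from the lower bound.*

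**Corollary 2 (The published bounds).** *On the same event, (4) and (5) hold under the following conditions.*

- **(C1)** $\delta\le\kappa$. *This holds for every $\lambda$ if $N_m\ge n_b$.*
- **(C2)** $c\le L$. *This always holds if $p=1$.*
- **(C3)** *The server rounds up, or $\epsilon K_b\le1$, or both $N_m\ge n_b$ and $\epsilon\sqrt{K_b}\le\kappa Hz$.*

*Conditions (C1) and (C2) are not needed when $\sigma=0$. Condition (C3) is not needed for (5).*

**Remark.**

**(R1)** Suppose the test point comes from the retained benign clients, weighted by sample size. Then $\delta$ is the total weight of the retained malicious clients, which is at most $\kappa$ by (8) below. For this test distribution, with $p=1$ and rounding up, (4) and (5) hold for all values of the parameters.

**(R2)** Suppose all sample sizes are equal and $K_m\ge1$. Then $L=K_b$, so Theorem 1 replaces the coefficient $\kappa=K_m/(1-\tau)$ by $\tau/(1-\tau)$. For the distance $p=2$ used in the experiments of Kang et al., all three conditions hold for every $\lambda$ and every $\epsilon\le1$ whenever $\sqrt{K_b}\le H\le K_b^2$.

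**(R3)** The published proof obtains $z$ from a normal confidence interval, which is only approximate. With four fair coin flips, for instance, the empirical frequency deviates by more than $1.96/(2\sqrt4)$ with probability $1/8$, not $0.05$. We use twice the radius and recover the factor from (1). The published constant is thus valid at every sample size.

*Proof sketch.* Hoeffding's inequality places each benign report near its mean. Every retained client scores no worse than the worst benign client, so its report is near a benign one. Replacing it by the mean of that benign report turns $\hat{\mathbf v}$ into a benign mixture. Inequality (1) then transfers (3) to the test distribution. The complete proofs are in Appendices B.1 and B.2.

## 4 Rob-FCP without the side conditions

**Proposition 3 (No condition can be dropped).** *Fix $\beta\in(0,1)$ and take $\lambda_k\propto n_k$ on $[K_b]$. For each of (C1), (C2) and (C3), there is a sequence of instances in which, with probability tending to one, (3) and the other two conditions hold but (4) fails. The same is true for $\lambda_k\propto n_k+1$.*

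**Remark.** Each condition corresponds to a step of the published proof.

**(R1)** That proof bounds the distance from each benign report to the global benign mean by $r$, omitting a term of order $\sigma$. This leads to (C1).

**(R2)** It uses an $\ell_p$ estimate as an $\ell_1$ estimate. This leads to (C2).

**(R3)** It replaces $N$ by $n_b$ in $(\epsilon N+1)/(N+K_b)$, which increases with $N$ when $\epsilon K_b>1$. This leads to (C3).

*Proof sketch.* In the first example, a small malicious client imitates one benign client and evicts another. In the second, it spreads a large perturbation over many bins, where the $\ell_2$ distance barely detects it. In the third, the number of clients is so large that the sketching term in (4) vanishes although $\epsilon$ is fixed. The details are in Appendix B.3.

## 5 Related work

**Conformal prediction.** Bounding coverage conditionally on the calibration data through binomial concentration is standard (Vovk, 2012; Angelopoulos et al., 2024). Clarkson et al. (2024) study contaminated calibration data through distances between score distributions. The federated rank convention is due to Lu et al. (2023). The model, the algorithm and the form of the bounds are due to Kang et al. (2024), whose proof is the only earlier one we know. Lari et al. (2026) combine a related histogram filter with partial model sharing. Dubey et al. (2026) treat a different protocol, in which all clients score the same calibration examples.

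**Byzantine learning.** The filter is a relative of Krum and Multi-Krum (Blanchard et al., 2017). Counting benign neighbors, as in (7), goes back to that work and is also used by Kang et al. We keep their order of concentration, filtering and coverage as well. Farhadkhani et al. (2022) bound the error of such rules by the diameter of the benign inputs. Closeness to the convex hull of the benign inputs is known as relaxed convex validity (see Cambus et al., 2026). Our replacement step is a weighted form of that idea, and it is what makes the case analysis and the homogeneous lemma unnecessary. Our first counterexample is a mimic attack in the sense of Karimireddy et al. (2022).

## 6 Conclusion

The coverage of Rob-FCP is explained by one fact: its pooled histogram is close to a benign mixture. This yields a short finite-sample proof of a corrected guarantee. It also yields the published bounds under three conditions, none of which can be omitted.

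## A Limitations

Conditions (C1)–(C3) are sufficient and none can be deleted, but they need not describe every instance in which (4) and (5) hold. Outside these conditions, Theorem 1 still applies. Like the published theorem, it assumes that the server knows $K_b$.

## B Omitted proofs

### B.1 Proof of Theorem 1

Put $\|\mathbf x\|=c\|\mathbf x\|_p$. The standard comparisons of $\ell_p$ norms give
$$\|\mathbf x\|_1\le\|\mathbf x\|\le\min\{c\|\mathbf x\|_1,\ H\|\mathbf x\|_\infty\}.$$
Rescaling all distances does not change $\mathcal B$, so we compute the scores $M(k)$ in this norm.

**Part (a): concentration.** We claim that, with probability at least $1-\beta$,
$$\|\mathbf v^{(k)}-\bar{\mathbf v}^{(k)}\|\le2r\qquad\text{for all }k\in[K_b].\tag{6}$$
This is trivial if $H=1$. Otherwise $HK_b\ge4$, so $1-\Phi(z)<1/8<1-\Phi(1)$ and $z>1$. By Hoeffding's inequality and (2), each of the $HK_b$ benign coordinates deviates from its mean by more than $z/\sqrt{n_b}=2r/H$ with probability at most
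$$2e^{-2z^2}\le2(1-\Phi(z))=\frac{\beta}{HK_b}.$$
A union bound gives (6). The rest of the proof is deterministic and assumes (6).

**Part (b): replacement by benign clients.** Any two benign reports are within $D=4r+c\sigma$ of each other. Hence all $K_b$ benign clients have $M(k)\le D$, and so do the $K_b$ clients with the smallest scores.

Let $k^*$ be a benign client whose report is nearest to $\mathbf v^{(k)}$, with $k^*=k$ for benign $k$. At least $K_b-K_m$ of the $K_b-1$ nearest neighbors of a malicious client are benign. Therefore
$$\|\mathbf v^{(k)}-\mathbf v^{(k^*)}\|\le\frac{K_b-1}{K_b-K_m}M(k)\le\frac{D}{1-\tau}\qquad(k\in\mathcal B).\tag{7}$$
The set $\mathcal B$ also contains at least $K_b-K_m$ benign clients, so the malicious clients have total weight
$$\sum_{k>K_b}w_k\le\frac{N_m}{N_m+(K_b-K_m)n_b}=\frac{(1-\tau)\kappa}{L}.\tag{8}$$

Define the benign mixture $\mathbf u=\sum_kw_k\bar{\mathbf v}^{(k^*)}$. The left side of (7) vanishes for benign $k$, so (6), (7) and (8) give
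$$\|\hat{\mathbf v}-\mathbf u\|_1\le\sum_kw_k\|\mathbf v^{(k)}-\mathbf v^{(k^*)}\|+\sum_kw_k\|\mathbf v^{(k^*)}-\bar{\mathbf v}^{(k^*)}\|\le\frac{\kappa D}{L}+2r.$$

The test score has bin probabilities $\mathbf t=\sum_{k\le K_b}\lambda_k\bar{\mathbf v}^{(k)}$, and
$$\mathbf u-\mathbf t=\sum_k(w_k-\lambda_k)\bar{\mathbf v}^{(k^*)}.$$
The positive and negative parts of $w-\lambda$ both have mass $\delta$. Thus $\mathbf u-\mathbf t$ is $\delta$ times a difference of two convex combinations of benign means, and $\|\mathbf u-\mathbf t\|_1\le\delta\sigma$. By (1), for every $j$,
$$|F_j(\hat{\mathbf v})-F_j(\mathbf t)|\le r+\frac{\kappa D}{2L}+\frac{\delta\sigma}{2}=\Gamma.\tag{9}$$

**Part (c): coverage.** By the definition of $j_\pm$, we have $F_{j_-}(\mathbf t)\le\mathrm{Cov}\le F_{j_+}(\mathbf t)$. Since $F_j(\hat{\mathbf v})=R_j/N\in[0,1]$, inequality (9) yields
$$\frac{R_{j_-}}{N+K_b}-\Gamma\ \le\ \mathrm{Cov}\ \le\ \frac{R_{j_+}+K_b}{N+K_b}+\Gamma.$$
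Substituting (3) and using $N\ge n_b$ proves both bounds. If the server rounds up, the fraction on the left is at least $1-\alpha$. ∎

### B.2 Proof of Corollary 2

If $N_m\ge n_b$, then $\kappa\ge1\ge\delta$. If $p=1$, then $c=1\le L$. This verifies the sufficient conditions stated in (C1) and (C2).

If (C1) and (C2) hold, or if $\sigma=0$, the second term of $\Gamma$ is at most $\kappa\sigma$. Hence
$$\Gamma\le P_{\rm byz}+\kappa\sigma-s,\qquad\text{where }s=2r\kappa(1-1/L)\ge0.$$
This proves (5), whose last term equals $\epsilon+K_b/(n_b+K_b)$. It also proves (4) when the server rounds up.

Otherwise, (4) follows once we show
$$\epsilon-\frac{\epsilon n_b+1}{n_b+K_b}=\frac{\epsilon K_b-1}{n_b+K_b}\le s.$$
This is clear if $\epsilon K_b\le1$. Under the last alternative in (C3) we have $L\ge2$, and $n_b+K_b\ge2\sqrt{n_bK_b}$ gives
$$\frac{\epsilon K_b-1}{n_b+K_b}\le\frac{\epsilon\sqrt{K_b}}{2\sqrt{n_b}}\le r\kappa\le s.\qquad∎$$

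### B.3 Proof of Proposition 3

In all three examples, $1-\alpha=0.895$, $K_m=1$, $H$ is odd, and $n\to\infty$. Limits of random quantities are in probability.

No client puts mass on the middle bin, and $\hat q$ is an interior point of that bin. Write $f(\mathbf x)$ for the mass of $\mathbf x$ to the left of it. Then
$$\mathrm{Cov}=f(\mathbf t),\qquad R_{j_-}=R_{j_+}=Nf(\hat{\mathbf v}).$$
Each example has $K_b/N\to0$. So (3) holds with probability tending to one whenever $f(\hat{\mathbf v})$ has a limit at distance less than $\epsilon$ from $0.895$.

**Example 1: without (C1).** Take $p=1$, $H=3$, $K_b=2$, $\epsilon=0.01$, and $(n_1,n_2,n_3)=(n,n^2,10)$. Let
$$\bar{\mathbf v}^{(1)}=\mathbf v^{(3)}=(0.9,\,0,\,0.1),\qquad\bar{\mathbf v}^{(2)}=(0.5,\,0,\,0.5).$$
Conditions (C2) and (C3) hold.

We have $M(1),M(3)\to0$ and $M(2)\to0.8$. Hence $\mathcal B=\{1,3\}$ with probability tending to one, and $f(\hat{\mathbf v})\to0.9$. Since $r\to0$ and $\kappa=20/n\to0$, the right side of (4) tends to $0.885$. However, $\mathrm{Cov}\to0.5$.

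**Example 2: without (C2).** Take $p=2$, $H=801$, $K_b=2$, $\epsilon=0.01$, and all sample sizes equal to $n$. Then $\kappa=2$, and (C1) and (C3) hold.

Let $\mathbf e_h$ be the coordinate vectors. Let $\mathbf a$ and $\mathbf a'$ be uniform on the first 400 and the last 400 bins, respectively. Set
$$\bar{\mathbf v}^{(1)}=0.8\,\mathbf e_1+0.2\,\mathbf a',\qquad\bar{\mathbf v}^{(2)}=\bar{\mathbf v}^{(1)}+0.02(\mathbf e_2-\mathbf e_1),\qquad\mathbf v^{(3)}=\bar{\mathbf v}^{(1)}+0.2(\mathbf a-\mathbf a').$$
The two perturbations of $\bar{\mathbf v}^{(1)}$ are orthogonal, with Euclidean lengths $0.02\sqrt2$ and $0.01\sqrt2$. In the Euclidean distance, therefore, $M(1),M(3)\to0.01\sqrt2$ and $M(2)\to0.02\sqrt2$.

Again $\mathcal B=\{1,3\}$ with probability tending to one, and $f(\hat{\mathbf v})\to(0.8+1)/2=0.9$. Since $r\to0$ and $\sigma=0.04$, the right side of (4) tends to $0.895-0.08-0.01=0.805$. However, $\mathrm{Cov}=0.8$.

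**Example 3: without (C3).** Take $p=1$, $H=3$, $K_b=n^2$, $\epsilon=0.1$, and all sample sizes equal to $n$. Conditions (C1) and (C2) hold. Let every benign mean and the malicious report equal $(0.8,\,0,\,0.2)$.

By Hoeffding's inequality and a union bound, $\max_k|f(\mathbf v^{(k)})-0.8|\to0$, so $f(\hat{\mathbf v})\to0.8$. Here $\sigma=0$, $\kappa\to1$ and $z=O(\sqrt{\log n})$, so $P_{\rm byz}\to0$. The sketching term $(\epsilon n+1)/(n+n^2)$ also tends to zero. The right side of (4) therefore tends to $0.895$. However, $\mathrm{Cov}=0.8$. ∎
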